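\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMD}{\mathrm{MMD}^2_u}
\newcommand{\lo}{\underline{M}}
\newcommand{\up}{\overline{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\operatorname{ind}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Asymptotically Sharp MMD Bounds in the Presence\\ of Arbitrarily Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are missing for unknown reasons, a valid two-sample test can be built from bounds on a statistic over all imputations. Zeng, Adams and Bodenham bounded the Maximum Mean Discrepancy (MMD) statistic with the Laplacian kernel in time $O(dN^2)$, for $N$ observations in dimension $d$. Their lower bound can stay a constant below the true infimum as $N$ grows. We give a deterministic lower bound that, for comparable sample sizes, is within $O(1/\log N)$ of the infimum in every dimension and for every missingness pattern. It takes time $O(dN^{1+\gamma})$ for any fixed $\gamma>0$, and also covers the Gaussian kernel and interval-censored data. For the Laplacian kernel, no polynomial-time algorithm improves the rate $1/\log N$ under the Gap Exponential Time Hypothesis. The supremum, in contrast, is NP-hard to approximate within a constant, although we compute it exactly in linear time for sorted univariate data. The lower bound alone gives a test that controls the Type I error under arbitrary missingness and is consistent against every alternative that any such test can detect.
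\end{abstract}

\section{Introduction}

A two-sample test asks whether two sets of observations come from the same distribution. The Maximum Mean Discrepancy (MMD) test \cite{gretton} is a standard choice for multivariate data, but its statistic cannot be evaluated when entries are missing. Deleting or imputing those entries can produce false rejections if missingness depends on the unseen values.

Zeng, Adams and Bodenham \cite{zab} avoid this problem by bounding the statistic over all imputations. Their main result \cite[Theorem 1]{zab} is that, for the Laplacian kernel and $N$ observations in $\R^d$, bounds can be computed in time $O(N)$ if $d=1$ and $O(dN^2)$ if $d>1$. It does not say how far these bounds are from the true extremes. We call this distance the \emph{gap}. For their lower bound the gap need not vanish: with univariate samples in which proportions $s_1$ and $s_2$ are missing, it is always at least $2s_1s_2-o(1)$ (Section~\ref{sec:examples}).

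In this paper we determine how small the gap can be made in polynomial time. For the Laplacian kernel and samples of comparable size, the results are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Data & Bound & Gap and time (Theorem~\ref{thm:main}) & Limit for polynomial time\\
\hline
any $d$ & lower & $O(1/\log N)$ in $O(dN^{1+\gamma})$ & optimal rate under Gap-ETH\\
any $d$ & upper & & constant gap is NP-hard\\
$d=1$, sorted & lower & $O(N^{-1/2})$ in $O(N)$ & \\
$d=1$, sorted & upper & $0$ in $O(N)$ & \\
\hline
\end{tabular}
\end{center}
Here $\gamma>0$ is any constant, and the last column is Theorems~\ref{thm:lowerhard} and~\ref{thm:upperhard}. The multivariate lower bound is thus asymptotically sharp, and asymptotically cheaper than that of \cite{zab}. It also removes the restriction to the Laplacian kernel, which \cite{zab} lists as a limitation.

\paragraph{Testing without an upper bound.}
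The permutation test of \cite{zab} needs upper bounds on the permuted statistics, and in general these cannot be made sharp efficiently. Theorem~\ref{thm:test} shows that the lower bound suffices. The resulting test is consistent whenever the null hypothesis can be refuted from the distribution of the incomplete data, even if no observation is complete.

\section{Background}

\paragraph{Related Work.}
Worst-case bounds for incomplete data are the subject of partial identification \cite{manski}. They have been derived for the Wilcoxon--Mann--Whitney statistic \cite{zabw} and Spearman's footrule \cite{zabs}. For the variance of interval data, Ferson et al.\ \cite{ferson} showed that the exact lower bound is easy to compute and the exact upper bound is NP-hard. We find a similar asymmetry for approximation of the MMD.

Nafshi and Makar \cite{nafshi} bound the MMD when some observations are assigned to the wrong sample. Schrab and Kim \cite{schrab} give a minimax optimal MMD test when a given number of observations are corrupted. It applies here if incomplete observations are treated as corrupted, which discards their observed components. Inouzhe \cite{inouzhe} tests total variation hypotheses through the distance between convex sets of kernel embeddings, the same geometry as in Section~\ref{sec:test}. Those sets consist of reweightings of observed points, so the distance is a finite quadratic program. For us, even linear optimization over the sets is a nonconvex problem in $d$ variables. It generalizes finding the mode of a Gaussian kernel density estimate, for which Lee et al.\ \cite{lee} give randomized approximation schemes.

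\paragraph{Missingness Mechanisms.}
Let $X=\{x_1,\dots,x_{n_1}\}$ and $Y=\{y_1,\dots,y_{n_2}\}$ be samples in $\R^d$, with $n_1,n_2\ge2$, and put
\[
N=n_1+n_2,\qquad \nu=1/n_1+1/n_2 .
\]
Each observation is known only to lie in a \emph{box}, a product of $d$ nonempty closed intervals. An observed component corresponds to a single point and a missing component to $\R$. If only these two cases occur, as in \cite{zab}, we speak of \emph{ordinary missing data}. An \emph{imputation} chooses one point from each box. Nothing is assumed about how the boxes arise.

\paragraph{Maximum Mean Discrepancy.}
For a kernel $k$, the unbiased statistic of \cite{gretton} is
\[
\MMD=\frac{\sum_{i\ne j}k(x_i,x_j)}{n_1(n_1-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n_2(n_2-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{n_1n_2}.
\]
Let $\lo$ and $\up$ be its infimum and supremum over all imputations. A lower bound $L\le\lo$ has gap $\lo-L$, and an upper bound $U\ge\up$ has gap $U-\up$.

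\begin{definition}
A positive definite kernel is \emph{admissible} if
$k(x,y)=\varphi\big(\sum_{j=1}^d\psi(x(j)-y(j))\big)$,
where $\psi(t)=\beta|t|$ or $\psi(t)=\beta t^2$ with $\beta>0$, and $\varphi:[0,\infty)\to[0,1]$ is a $C^2$ function with $\varphi(0)=1$, $\varphi(\infty)=0$ and $|\varphi''(t)|\le C(1+t)^{-2-\kappa}$ for some $C,\kappa>0$.
\end{definition}

Examples are the Laplacian kernel $e^{-\beta\|x-y\|_1}$, the Gaussian kernel $e^{-\beta\|x-y\|_2^2}$ and the inverse multiquadric kernels. Implied constants may depend on $C$ and $\kappa$, but not on $\beta$, $d$ or the data. We write $\|\cdot\|$ for the norm of the reproducing kernel Hilbert space, and $\mu_\pi=\int k(x,\cdot)\,d\pi(x)$ for the embedding of a measure $\pi$.

\paragraph{Computational Model.}
Running times count arithmetic operations, comparisons, square roots and evaluations of $\exp$, $\varphi$ and $\varphi'$. The Exponential Time Hypothesis (ETH) \cite{ipz} says that, for some $c>0$, 3SAT with $m$ clauses cannot be decided in time $O(2^{cm})$. Gap-ETH \cite{dinur16,mr} says the same of distinguishing satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses.

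\section{Bounding MMD with Missing Data}

For an imputation, put $P=n_1^{-1}\sum_ik(x_i,\cdot)$, $Q=n_2^{-1}\sum_jk(y_j,\cdot)$ and $\Delta=P-Q$. Let $\mathcal C$ be the closed convex hull of all these $\Delta$, and let
\[
V=\min_{u\in\mathcal C}\|u\|^2 .
\]
Passing to this convex problem loses little.

\begin{lemma}\label{lem:relax}
For an admissible kernel, $\lo\le V\le\lo+\nu$.
\end{lemma}

The proof is in Appendix~\ref{app:relax}.

\paragraph{Univariate Samples.}
On the line, the order of the observations allows both extremes to be found quickly.

\begin{lemma}\label{lem:uni}
Consider ordinary missing data with $d=1$ and the Laplacian kernel, and suppose that the observed values are sorted. Then $\up$ can be computed exactly in time $O(N)$, and $V$ can be computed within $\eps\in(0,1)$ in time $O(N+\eps^{-2})$.
\end{lemma}

The proof is in Appendix~\ref{app:uni}. For comparison, the $O(N)$ in \cite{zab} counts evaluations of a sum that itself has $O(N)$ terms.

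\paragraph{Multivariate Samples.}
We approximate $V$ by repeatedly minimizing linear functions over $\mathcal C$. Each such problem separates over the observations, and involves functions of the following kind.

\begin{definition}
A \emph{kernel sum} of size $\ell$ is a function $f=\sum_{i=1}^\ell w_ik(x_i,\cdot)$ with $x_i\in\R^d$ and real weights satisfying $\sum_i|w_i|\le1$.
\end{definition}

\begin{lemma}\label{lem:compress}
Given an admissible kernel, a kernel sum $f$ of size $\ell$ and $\eps\in(0,1)$, a kernel sum $g$ of size $O(\eps^{-2})$ with $\|f-g\|\le\eps$ can be found in time $O(d\ell\eps^{-4})$.
\end{lemma}

This combines two known techniques, kernel herding \cite{bach} and merge-and-reduce \cite{cm}; see Appendix~\ref{app:compress}. The next lemma is the main step.

\begin{lemma}\label{lem:oracle}
Given an admissible kernel, a kernel sum $f$ of size $\ell$, a box $B$ and $\eps\in(0,1)$, a point $z\in B$ with $f(z)\ge\sup_Bf-\eps$ can be found deterministically in time $2^{O(1/\eps)}\ell^{O(1)}d$.
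\end{lemma}

Lemma~\ref{lem:oracle} is proved in Appendix~\ref{app:oracle}. It replaces the grid search of \cite[Lemma 2]{zab}, whose cost is exponential in the number of missing components. The value $f(z)$ is a smooth function of the distances from $z$ to the $x_i$. It is therefore enough to guess these distances to accuracy $\sqrt\eps$ in a suitable norm, which takes $2^{O(1/\eps)}$ guesses. For each guess we solve a least squares relaxation and round its solution.

\paragraph{Bounds for the MMD statistic.}
These lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $k$ be admissible and $\eps\in(0,1)$. For any $d$ and any boxes, a number $W$ with $V-\eps\le W\le V$ can be computed deterministically in time $2^{O(1/\eps)}dN$. The bound $L=W-\nu$ satisfies
\[
\lo-\eps-\nu\;\le\;L\;\le\;\lo .
\]
In particular, for each fixed $\gamma>0$, a lower bound with gap $O(1/\log N)+\nu$ can be computed in time $O(dN^{1+\gamma})$.

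In the setting of Lemma~\ref{lem:uni}, time $O(N)$ suffices for a lower bound with gap at most $N^{-1/2}+\nu$ and an upper bound with gap zero.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Optimality of the bounds.}
In the next two theorems the kernel is Laplacian, $d$ is part of the input, the data are ordinary missing data, $n_1=n_2$, and $Y$ is complete.

\begin{theorem}\label{thm:lowerhard}
Let $\gamma>0$. Even if each observation of $X$ is either complete or wholly missing, no polynomial-time algorithm always returns a lower bound with gap
\begin{enumerate}
\item[(i)] $O(N^{-\gamma})$, unless $\mathrm P=\mathrm{NP}$;
\item[(ii)] $O((\log N)^{-1-\gamma})$, unless ETH fails;
\item[(iii)] $o(1/\log N)$, unless Gap-ETH fails.
\end{enumerate}
Under Gap-ETH, gap $\eps+\nu$ cannot be achieved in time $2^{o(1/\eps)}(dN)^{O(1)}$.
\end{theorem}

\begin{theorem}\label{thm:upperhard}
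There is a constant $c>0$ such that computing an upper bound with gap at most $c+\nu$ is NP-hard.
\end{theorem}

These are proved in Appendices~\ref{app:lowerhard} and~\ref{app:upperhard}.

\section{Two-Sample Testing with Arbitrarily Missing Data}\label{sec:test}

\paragraph{Testing with the lower bound.}
Consider ordinary missing data and a Laplacian kernel fixed in advance. If some component is missing from every observation, spreading out its imputed values gives $V=0$, whatever the other components show. To prevent this, apply $\arctan$ to each observed entry and give each missing entry the interval $[-\pi/2,\pi/2]$. Compute $W$ for these boxes by Theorem~\ref{thm:main}, and reject at level $\alpha\in(0,1)$ if
\begin{equation}\label{eq:test}
W>\nu\big(1+\sqrt{\log(1/\alpha)}\big)^2 .
\end{equation}
This is the usual bounded-differences threshold for complete data \cite{gretton,inouzhe}.

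\paragraph{Detectable alternatives.}
Let $\tilde p$ be the law of an incomplete observation. A \emph{completion} of $\tilde p$ is the law of a possibly randomized imputation of that observation. Call $\tilde p$ and $\tilde q$ \emph{compatible} if they have a common completion on $\R^d$. Let $\delta$ be the infimum of $\|\mu_p-\mu_q\|$ over completions $p,q$ on $[-\pi/2,\pi/2]^d$ of the two transformed laws.

\begin{theorem}\label{thm:test}
(i) If the complete observations are i.i.d.\ from a common law, the test \eqref{eq:test} rejects with probability at most $\alpha$, however the missing entries are selected.

Suppose next that the incomplete observations are independent, with law $\tilde p$ in $X$ and $\tilde q$ in $Y$.

(ii) If $\tilde p$ and $\tilde q$ are compatible, every test with property (i) has power at most $\alpha$.

(iii) Otherwise $\delta>0$, and for $\eta\in(0,1)$ the test \eqref{eq:test} has power at least $1-\eta$ whenever
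\[
\delta>\sqrt\eps+\sqrt\nu\,\big(1+\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\eta)}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:test}. With $\eps$ of order $1/\log N$, the test runs in time $O(dN^{1+\gamma})$, and its power against each incompatible pair tends to one as $n_1,n_2\to\infty$.

\section{Examples}\label{sec:examples}

We compare the sharp bound with the univariate bound of \cite[Appendix A.5]{zab}, when proportions $s_1$ and $s_2$ of the samples are missing.

\paragraph{A gap on every data set.}
That bound replaces the sum $A_1$ of all terms of $\MMD$ with two missing arguments by $-2s_1s_2$, and bounds the other terms separately. Let $a$ and $b$ be the contributions of the missing observations to $P$ and $Q$. Since $\|a\|^2\ge s_1/n_1$ and $\|b\|^2\ge s_2/n_2$,
\[
A_1=\|a-b\|^2+\frac{\|a\|^2-s_1}{n_1-1}+\frac{\|b\|^2-s_2}{n_2-1}\ge-\nu .
\]
So the gap is at least $2s_1s_2-\nu$. The same holds for the multivariate bound of \cite{zab} when the incomplete observations are wholly missing.

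\paragraph{Two point masses.}
Let all observed $x_i$ equal $0$, let all observed $y_j$ equal $1$, and let $s_1=s_2=s<1/2$. Put $g=k(0,\cdot)-k(1,\cdot)$. Then $|g|\le1-e^{-\beta}=\|g\|^2/2$ pointwise, so $\ip g\Delta\ge(1-2s)\|g\|^2$. The value $\Delta=(1-2s)g$ is attainable, and hence
\[
V=2(1-e^{-\beta})(1-2s)^2>0 .
\]
The bound of \cite{zab} tends to $2(1-e^{-\beta})(1-s)(1-3s)-2s^2$. This is negative for every $\beta$ once $s>1-1/\sqrt2\approx0.29$.

\section{Conclusion}

The infimum of the MMD statistic over all imputations can be bounded with vanishing gap, uniformly over dimensions and missingness patterns. For the Laplacian kernel and comparable sample sizes, the best gap in polynomial time is $\Theta(1/\log N)$ under Gap-ETH. For the supremum it is $\Theta(1)$ unless $\mathrm P=\mathrm{NP}$.

\paragraph{Limitations.}
The constant in $2^{O(1/\eps)}$ is large, so the multivariate algorithm is not practical as stated, and we report no experiments. Its running time is a count of real operations, and we have not analysed bit complexity. The hardness results concern worst-case data. Theorem~\ref{thm:test} identifies the detectable alternatives, but does not claim optimal power in finite samples.

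\appendix
\section*{Overview of Appendix}

Appendix~\ref{app:tools} records two standard tools. Appendices~\ref{app:relax}--\ref{app:main} prove the bounds, Appendices~\ref{app:lowerhard} and~\ref{app:upperhard} the hardness results, and Appendix~\ref{app:test} the properties of the test.

\section{Mathematical Details}

\subsection{Auxiliary lemmas}\label{app:tools}

The first lemma is the Frank--Wolfe method with inexact steps \cite{fw,jaggi}.

\begin{lemma}\label{lem:fw}
Let $\mathcal K$ be a convex set of diameter at most $\Lambda$ in a Hilbert space, let $u_0,u^*\in\mathcal K$, and let $b$ be any point. Suppose that $\hat u_t\in\mathcal K$ satisfies $\ip{u_t-b}{\hat u_t-u^*}\le\eta$, and that $u_{t+1}=u_t+\frac2{t+2}(\hat u_t-u_t)$. Then for $t\ge1$,
\[
\|u_t-b\|^2\le\|u^*-b\|^2+2\eta+\frac{4\Lambda^2}{t+2}.
\]
\end{lemma}

\begin{proof}
Put $e_t=\|u_t-b\|^2-\|u^*-b\|^2-2\eta$. By convexity,
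$2\ip{u_t-b}{\hat u_t-u_t}\le2\eta+2\ip{u_t-b}{u^*-u_t}\le-e_t$.
Hence $e_{t+1}\le\frac t{t+2}e_t+\frac{4\Lambda^2}{(t+2)^2}$. This gives $e_1\le\Lambda^2$, and the claim follows by induction.
\end{proof}

The second slightly refines \cite[Lemma 1]{zab}.

\begin{lemma}\label{lem:max}
If $h(z)=\sum_iw_ie^{-\beta|z-t_i|}$ is a finite sum with $\sup_\R h>0$, the supremum is attained at some $t_i$ with $w_i>0$.
\end{lemma}

\begin{proof}
The supremum is attained because $h$ vanishes at infinity. In the sense of distributions, $h''=\beta^2h-2\beta\sum_iw_i\delta_{t_i}$. So $h$ is strictly convex near any point where $h>0$, unless that point is a $t_i$ with $w_i>0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:relax}}\label{app:relax}

Since $k(x,x)=1$,
\begin{equation}\label{eq:uv}
\MMD=\|\Delta\|^2-\frac{1-\|P\|^2}{n_1-1}-\frac{1-\|Q\|^2}{n_2-1}.
\end{equation}
As $0\le k\le1$, we have $1/n_1\le\|P\|^2\le1$, and similarly for $Q$. Therefore
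\begin{equation}\label{eq:sandwich}
\|\Delta\|^2-\nu\le\MMD\le\|\Delta\|^2,
\end{equation}
which gives $V\le\lo+\nu$.

Conversely, let $u=\sum_t\lambda_t\Delta_t$ be a finite convex combination. Independently for each observation, use its value in the $t$th imputation with probability $\lambda_t$. Put $m_i=\E k(x_i,\cdot)$, $\bar P=\E P$ and $\bar Q=\E Q$, so that $u=\bar P-\bar Q$. By convexity,
\[
\E\sum_{i\ne j}k(x_i,x_j)=n_1^2\|\bar P\|^2-\sum_i\|m_i\|^2\le n_1(n_1-1)\|\bar P\|^2 .
\]
The same holds for $Y$, and the cross term of $\MMD$ has mean $-2\ip{\bar P}{\bar Q}$. Thus $\lo\le\E\,\MMD\le\|u\|^2$, and $\lo\le V$. \qed

\subsection{Proof of Lemma \ref{lem:uni}}\label{app:uni}

Let $G$ be the set of observed values and $s_1,s_2$ the missing proportions. For sorted $t_i$, a sum $\sum_iw_ik(t_i,\cdot)$ can be evaluated at all $t_i$ in linear time, by the recursion $S_i=w_i+e^{-\beta(t_i-t_{i-1})}S_{i-1}$ and its mirror image, as in \cite{eummd}.

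\emph{The supremum.}
By \eqref{eq:uv}, $\MMD$ is convex in $(P,Q)$. Every $(P,Q)$ is an average of pairs in which all missing $x_i$ take one value $t$ and all missing $y_j$ take one value $t'$. Hence
\[
\up=c+\sup_{t,t'}\big\{A(t)+B(t')-2s_1s_2k(t,t')\big\},
\]
where $A$ and $B$ are linear combinations of the $k(z,\cdot)$, $z\in G$. The constant $c$ and the values of $A$ and $B$ on $G$ take time $O(N)$. Applying Lemma~\ref{lem:max} first in $t$ and then in $t'$ shows that the supremum is at most
\[
\max\Big\{0,\ \max_GA,\ \max_GB,\ \max_{t,t'\in G}\big[A(t)+B(t')-2s_1s_2k(t,t')\big]\Big\}.
\]
Equality holds, since $t$ may tend to $-\infty$ and $t'$ to $+\infty$.

For the pairs with $t\le t'$, scan $t'$ through $G$ in increasing order. We need the upper envelope of the lines $y\mapsto A(t)-2s_1s_2e^{\beta t}y$, $t\le t'$, at $y=e^{-\beta t'}$. Both the slopes and the query points arrive in monotone order. The envelope can therefore be kept in a double-ended queue which each line enters and leaves at most once. This takes time $O(N)$, and the pairs with $t\ge t'$ are symmetric.

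\emph{The value $V$.}
We have $\mathcal C=\mu_\sigma+s_1\mathcal G-s_2\mathcal G$. Here $\sigma$ puts mass $1/n_1$ at each observed $x_i$ and $-1/n_2$ at each observed $y_j$, and $\mathcal G$ is the closed convex hull of the $k(z,\cdot)$, $z\in\R$, which contains $0$.

Split the observed values of sample $i$ into consecutive groups of size $\lceil\eps n_i\rceil$, the last possibly smaller, and move each group to its first member. This gives a measure $\sigma'$ with $O(1/\eps)$ atoms, whose distribution function is within $2\eps$ of that of $\sigma$. Let $u$ be a finite convex combination of the $\Delta$, and let $u'=u-\mu_\sigma+\mu_{\sigma'}$. Each $k(z,\cdot)$ has total variation $2$, so $u+u'$ has total variation at most $8$. Integration by parts gives
\[
\big|\|u\|^2-\|u'\|^2\big|=\Big|\int(u+u')\,d(\sigma-\sigma')\Big|\le16\eps .
\]
So replacing $\sigma$ by $\sigma'$ changes $V$ by at most $16\eps$.

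Now take $\lceil1/\eps\rceil$ steps of Lemma~\ref{lem:fw} on $\mu_{\sigma'}+s_1\mathcal G-s_2\mathcal G$, with $b=0$, $\eta=0$ and $u_0=\mu_{\sigma'}$. By Lemma~\ref{lem:max} and induction, the extremes of $\ip{u_t}{\cdot}$ on $\mathcal G$ occur at $0$ or at $k(z,\cdot)$ for an atom $z$ of $\sigma'$. Each step, and the final norm, therefore costs $O(1/\eps)$. The total error is $O(\eps)$, and we rescale $\eps$. \qed

\subsection{Proof of Lemma \ref{lem:compress}}\label{app:compress}

A kernel sum of size $\ell'$ lies in the convex hull of its functions $\pm k(x_i,\cdot)$, which has diameter $2$. Apply Lemma~\ref{lem:fw} with exact steps, taking both $b$ and $u^*$ to be this sum. We obtain a kernel sum of size $O(\theta^{-2})$ within distance $\theta$, in time $O(d(\ell'+\theta^{-2})^2)$.

Place the terms of $f$ at the leaves of a balanced binary tree, and call the sum of the $|w_i|$ below a node its mass. At a node of height $h$, add the functions of the children, divide by the mass, compress with $\theta=\eps/(4h^2)$, and multiply back. The masses at each height sum to at most one, so the total error is at most $\sum_h\eps/(4h^2)<\eps/2$. There are $O(\ell2^{-h})$ nodes of height $h$, each costing $O(dh^8\eps^{-4})$. A final compression with $\theta=\eps/2$ gives $g$. \qed

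\subsection{Proof of Lemma \ref{lem:oracle}}\label{app:oracle}

The scheme of guessing, relaxing and rounding follows \cite{akk}, and Step 6 is a form of pipage rounding \cite{as}. We may assume that all $w_i\ne0$ and that $1/\eps$ is an integer. It suffices to achieve error $O(\eps)$.

To \emph{guess} a quantity means to try all its possible values. Each trial either fails or yields a candidate in $B$, within the time bounds stated below. We add one arbitrary point of $B$ and return the candidate with the largest value of $f$. Only the trial with all guesses correct needs to be analysed.

\paragraph{Step 1: a centre and a scale.}
Put $D_i(z)=\sum_j\psi(z(j)-x_i(j))$, $D=(D_1,\dots,D_\ell)$ and $\rho=\min_iD_i$. Admissibility gives $\varphi(t)=O(t^{-\kappa})$, so $\varphi\le\eps$ on $[\rho_0,\infty)$ for some $\rho_0=O(\eps^{-1/\kappa})$. Thus $|f|\le\eps$ where $\rho\ge\rho_0$.

If $\rho>\rho_0$ throughout $B$, any point has error at most $2\eps$. Otherwise let $z^*$ maximize $f$ on the compact set $B\cap\{\rho\le\rho_0\}$. If this set is not all of $B$, connectedness gives a point of $B$ with $\rho=\rho_0$, and so $f(z^*)\ge-\eps$. In either case $f(z^*)\ge\sup_Bf-2\eps$.

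Guess an index $i_0$ with $D_{i_0}(z^*)=\rho(z^*)$, and translate so that $x_{i_0}=0$. Guess a power of two $r$ with $r/2\le1+\rho(z^*)\le r$. Define
\[
m(z)=\frac1r\sum_j\psi(z(j)),\qquad R_i=r+D_i(0),\qquad
\ip u{u'}_w=\sum_i\frac{|w_i|u_iu'_i}{R_i^2},
\]
and write $|\cdot|_w$ for the corresponding norm on $\R^\ell$. Then $m(z^*)\le1$. Since $\psi(t+t')\le2\psi(t)+2\psi(t')$,
\begin{equation}\label{eq:size}
0\le D_i(z)\le2R_i\max\{1,m(z)\},\qquad |D(z)|_w\le2(1+m(z)).
\end{equation}
Likewise $D_i(0)\le2D_i(z^*)+2\rho(z^*)\le4D_i(z^*)$, and $r\le2+2D_i(z^*)$. Hence
\begin{equation}\label{eq:range}
\max\{0,R_i/6-1\}\le D_i(z^*)\le2R_i .
\end{equation}

Write $\psi(t-t')=\|e(t)-e(t')\|^2$ for a map $e$ into a Hilbert space with $e(0)=0$. For $\psi(t)=\beta t^2$ take $e(t)=\sqrt\beta\,t$. For $\psi(t)=\beta|t|$ take $\sqrt\beta$ times the indicator of the interval between $0$ and $t$, in $L^2(\R)$. Then
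\begin{equation}\label{eq:split}
D(z)=D(0)+m(z)\,o+\sum_jh_j(z(j)),\qquad h_j(t)_i=-2\ip{e(t)}{e(x_i(j))},
\end{equation}
where $o=(r,\dots,r)$ has $|o|_w\le1$. Put $v_j=4r\sum_i|w_i|\psi(x_i(j))/R_i^2$. The inequality $4rD_i(0)\le R_i^2$ and Cauchy--Schwarz give
\begin{equation}\label{eq:v}
\sum_jv_j\le1,\qquad |h_j(t)-h_j(t')|_w^2\le v_j\,\psi(t-t')/r,\qquad h_j(0)=0 .
\end{equation}

\paragraph{Step 2: guessing the distances.}
Write $e(z)=(e(z(j)))_{j\le d}$. On the span of the $e(x_i)$, define the linear map $T\zeta=(-2\sqrt r\ip\zeta{e(x_i)})_{i\le\ell}$ into $(\R^\ell,|\cdot|_w)$. Then $\operatorname{tr}T^*T=\sum_jv_j\le1$. Moreover $\sum_jh_j(z^*(j))=T\zeta$, where $\zeta$ is the projection of $e(z^*)/\sqrt r$ on the span, so $\|\zeta\|\le1$.

From the Gram matrix of the $e(x_i)$, compute an orthonormal basis of the span in which the off-diagonal part of $T^*T$ has Frobenius norm at most $\eps$. Gram--Schmidt followed by $O(\ell^2\log(1/\eps))$ Jacobi rotations does this. At most $1/\eps$ diagonal entries exceed $\eps$. Round the corresponding coordinates of $\zeta$ towards zero to multiples of $\sqrt\eps$, set the others to zero, and call the result $\hat\zeta$. The large diagonal entries, the small ones and the off-diagonal part each contribute at most $\eps$ to $|T(\zeta-\hat\zeta)|_w^2$.

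The vector $\hat\zeta/\sqrt\eps$ is integral with squared norm at most $1/\eps$, so its $\ell_1$ norm is at most $1/\eps$. At most $2^n\binom{2n}n\le8^n$ vectors in $\mathbb Z^n$ have $\ell_1$ norm at most $n$. So $\hat\zeta$ has at most $8^{1/\eps}$ possible values.

Guess $\hat\zeta$, and guess $m(z^*)$ to within $\sqrt\eps$. Substitute these in \eqref{eq:split} and clip each coordinate to the range \eqref{eq:range}, which cannot increase the error. We obtain $a\in[0,\infty)^\ell$ with
\begin{equation}\label{eq:a}
|a-D(z^*)|_w\le3\sqrt\eps,\qquad 1+a_i\ge R_i/6,\qquad |a|_w\le2 .
\end{equation}

\paragraph{Step 3: reduction to least squares.}
There is a constant $C'$ such that, for all $t,t_0\ge0$, we have $|\varphi'(t_0)|\le C'/(1+t_0)$ and
\[
|\varphi(t)-\varphi(t_0)-\varphi'(t_0)(t-t_0)|
\le C(t-t_0)^2\int_0^1\frac{\theta\,d\theta}{(1+\theta t_0)^{2+\kappa}}
\le\frac{C'(t-t_0)^2}{(1+t_0)^2}.
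\]
Let $F(u)=\sum_iw_i\varphi(u_i)$, so that $f=F\circ D$. Let $g$ be its gradient at $a$ with respect to $\ip\cdot\cdot_w$, and put $K=36C'$. By \eqref{eq:a}, $|g|_w\le6C'$, and the quadratic $F_0(u)=F(a)+\ip g{u-a}_w-K|u-a|_w^2$ satisfies
\[
F_0(u)\le F(u)\le F_0(u)+2K|u-a|_w^2\qquad\text{on }[0,\infty)^\ell .
\]
Up to an additive constant, $F_0(u)=-K|u-b|_w^2$, where $b=a+g/(2K)$ has $|b|_w\le3$. It is therefore enough to find $z\in B$ with
\begin{equation}\label{eq:goal}
|D(z)-b|_w^2\le|D(z^*)-b|_w^2+O(\eps),
\end{equation}
for then $f(z)\ge F_0(D(z))\ge F_0(D(z^*))-O(\eps)\ge f(z^*)-O(\eps)$.

\paragraph{Step 4: confining the influential components.}
Call $j$ \emph{heavy} if $v_j>\eps$, \emph{medium} if $\eps^2<v_j\le\eps$, and \emph{light} otherwise. Put $\eta_j=\eps$ for heavy $j$ and $\eta_j=\sqrt\eps$ for medium $j$. For these $j$, guess $c_j=\lfloor\psi(z^*(j))/(r\eta_j)\rfloor$. For heavy $j$, also guess the sign of $z^*(j)$.

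There are at most $1/\eps$ heavy components, and their $c_j$ sum to at most $1/\eps$. There are at most $\eps^{-2}$ medium components, and their $c_j$ sum to at most $\eps^{-1/2}$. So there are at most $8^{1/\eps}(1+\eps^{-2})^{1/\sqrt\eps}=2^{O(1/\eps)}$ guesses.

Let $J_j$ consist of the points $t$ of the $j$th interval of $B$ with
\[
c_j\eta_j\le\psi(t)/r\le(c_j+1)\eta_j\quad(j\text{ heavy or medium}),\qquad
\psi(t)\le r\quad(j\text{ light}).
\]
For heavy $j$, we also require that $t$ lie in the closed half-line of the guessed sign. Then $z^*\in J=\prod_jJ_j$. Each $J_j$ is a union of at most two compact intervals, and is a single interval for light $j$. For heavy $j$ and $t,t'\in J_j$,
\begin{equation}\label{eq:window}
\psi(t-t')\le|\psi(t)-\psi(t')|\le r\eps .
\end{equation}

\paragraph{Step 5: a convex relaxation.}
Let $\mathcal K$ be the set of vectors $\E D(Z)$, where $Z$ is a finitely supported random point of $J$ with $\E m(Z)\le2$. It is convex and contains $D(z^*)$, and by \eqref{eq:size} its elements have norm at most $6$. We apply Lemma~\ref{lem:fw} with $u^*=D(z^*)$ and $\eta=\eps$, starting from the image of a minimizer of $m$ on $J$.

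Given an iterate $u$, put $G(z)=\ip{u-b}{D(z)}_w$, so that $|G|\le18(1+m)$. We need $Z$ with $\E m(Z)\le2$ and $\E G(Z)\le G(z^*)+\eps$. For $\lambda\ge0$, let $z_\lambda$ minimize $G+\lambda m$ on $J$. This function is a sum of piecewise linear or quadratic functions of single components, so $z_\lambda$ costs $\ell^{O(1)}d$. Comparison with $z^*$ gives $(\lambda-18)m(z_\lambda)\le\lambda+54$, so $m(z_{90})\le2$.

Take the least $\lambda\in\{0,\eps,2\eps,\dots,90\}$ with $m(z_\lambda)\le2$. If $\lambda=0$, use $Z=z_0$. Otherwise put $\lambda'=\lambda-\eps$, and let $Z$ be the mixture of $z_\lambda$ and $z_{\lambda'}$ with $\E m(Z)=2$. Both points satisfy
\[
G(z)+\lambda'm(z)\le G(z^*)+\lambda'm(z^*)+\eps .
\]
Taking expectations and using $m(z^*)\le2$ gives $\E G(Z)\le G(z^*)+\eps$.

After $1/\eps$ iterations we have a random point $Z$ of $J$ with $O(1/\eps)$ atoms, $\E m(Z)\le2$ and
\begin{equation}\label{eq:relaxed}
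|\E D(Z)-b|_w^2\le|D(z^*)-b|_w^2+O(\eps).
\end{equation}

\paragraph{Step 6: rounding.}
Only the marginal laws of the $Z(j)$ matter from now on. Put
\[
S_j=\E\,|h_j(Z(j))-\E h_j(Z(j))|_w^2,\qquad
\Psi=|\E D(Z)-b|_w^2+2\sum_jS_j .
\]
By \eqref{eq:v} and \eqref{eq:window}, $S_j\le\eps v_j$ for heavy $j$, and $S_j\le\eps\,\E\psi(Z(j))/r$ for the others. So $\sum_jS_j\le3\eps$, and \eqref{eq:relaxed} gives $\Psi\le|D(z^*)-b|_w^2+O(\eps)$.

Suppose that two marginals, $j$ and $j'$, are not point masses. Choose two atoms of each. Transfers of probability within these pairs form a two-dimensional space, so some nonzero direction leaves $\E m(Z)$ unchanged. Moving by $\theta$ in this direction changes the means of $h_j$ and $h_{j'}$ by $\theta y$ and $\theta y'$, say. By \eqref{eq:split}, $\Psi$ is a quadratic in $\theta$ with leading coefficient
\[
|y+y'|_w^2-2|y|_w^2-2|y'|_w^2\le0 .
\]
Hence $\Psi$ is no larger at one of the ends of the feasible interval of $\theta$, and there an atom disappears. After $O(d/\eps)$ such moves, each costing $O(\ell)$, at most one marginal is not a point mass. If there is none, \eqref{eq:goal} holds. Otherwise call its index $j$.

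If $j$ is heavy or medium, $\psi(Z(j))/r$ lies in an interval of length at most $\sqrt\eps$. Therefore
\[
\E|D(Z)-b|_w^2\le|\E D(Z)-b|_w^2+2\eps+2S_j\le\Psi+2\eps,
\]
and the best atom satisfies \eqref{eq:goal}.

If $j$ is light, the interval $J_j$ contains a point $t$ with $\psi(t)=\E\psi(Z(j))$. Set $z(j)=t$. By \eqref{eq:split} and \eqref{eq:v},
\[
|D(z)-\E D(Z)|_w=|h_j(t)-\E h_j(Z(j))|_w\le2\sqrt{v_j}\le2\eps .
\]
Since $|\E D(Z)-b|_w\le9$, \eqref{eq:goal} holds again.

There are $\ell\,2^{O(1/\eps)}$ trials, each costing $(\ell/\eps)^{O(1)}d$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Apply Lemma~\ref{lem:fw} to $\mathcal C$, which has diameter at most $4$. Take $b=0$, let $u^*$ have least norm in $\mathcal C$, and let $u_0$ come from any imputation. Each $\hat u_t$ will also come from an imputation, so $u_t/2$ is a kernel sum of size at most $(t+1)N$.

By Lemma~\ref{lem:compress}, find $g$ of size $O(\eps^{-2})$ with $\|u_t/2-g\|\le\eps$. Apply Lemma~\ref{lem:oracle} to $-g$ on each box of $X$ and to $g$ on each box of $Y$. The resulting imputation gives $\hat u_t$ with $\ip g{\hat u_t-u}\le2\eps$ for all $u\in\mathcal C$. Hence $\ip{u_t}{\hat u_t-u^*}\le12\eps$.

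At $t=\lceil1/\eps\rceil$ we have $V\le\|u_t\|^2\le V+88\eps$. One more compression gives $g$ with $\big|4\|g\|^2-\|u_t\|^2\big|\le8\eps$. So $W=4\|g\|^2-96\eps$ lies in $[V-104\eps,V]$, and we rescale $\eps$. The total time is $2^{O(1/\eps)}dN$.

Lemma~\ref{lem:relax} gives the inequalities for $L$. Taking $\eps$ to be a large enough multiple of $1/(\gamma\log N)$ gives time $O(dN^{1+\gamma})$. For the univariate statement, use Lemma~\ref{lem:uni} with $\eps=N^{-1/2}/2$ and subtract $\eps+\nu$ from the estimate of $V$. \qed

\subsection{Proof of Theorem \ref{thm:lowerhard}}\label{app:lowerhard}

Both reductions start from \emph{Gap Independent Set}. The input is a graph $G$ with $n_0$ vertices, edge set $E$ and degrees bounded by a constant. The task is to distinguish $\ind(G)=n_0/3$ from $\ind(G)\le(1/3-c_0)n_0$, where $\ind(G)$ is the independence number. For suitable constants, the following facts are known.
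\begin{itemize}
\item The problem is NP-hard \cite{almss,py}.
\item Under ETH it cannot be solved in time $2^{O(n_0^{\theta})}$ for any $\theta<1$ \cite{dinur07,py}.
\item Under Gap-ETH it cannot be solved in time $O(2^{cn_0})$, for some $c>0$ \cite{dinur16,mr,py}.
\end{itemize}
They follow from the corresponding statements for gap 3SAT, where the second uses the PCP of size $m\,\mathrm{polylog}\,m$ in \cite{dinur07}. One bounds the occurrences of each variable by the linear-size reduction of \cite{py}, takes a triangle for each clause, and joins contradictory literals.

We construct data for which $\lo$, known to within $c'/d$, decides this problem, with $d=\Theta(n_0)$. In order that the interactions among imputed observations do not hide the answer, we first arrange for the optimal solutions to be well spread.

\paragraph{Step 1: a quadratic form with well-spread maximizers.}
We split each variable into two shares, a device familiar from zero-knowledge proofs. Take signs $\sigma_a,\sigma'_a$ for each vertex $a$, and a vector $\omega_{ab}\in\{\pm1\}^4$ for each edge. Together they form $z\in\{\pm1\}^d$, with $d=2n_0+4|E|$. Let $H$ be the matrix with rows $(1,1,1,1)$, $(1,-1,1,-1)$, $(1,1,-1,-1)$ and $(1,-1,-1,1)$, and put
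\[
q(z)=\sum_a(4-2\deg a)\,\sigma_a\sigma'_a+\sum_{ab\in E}\omega_{ab}^{\top}H(\sigma_a,\sigma'_a,\sigma_b,\sigma'_b)^{\top}.
\]
A vector $s\in\{\pm1\}^4$ with product $1$ is a row of $H$ up to sign, so $\|Hs\|_1=4$. If its product is $-1$, every entry of $Hs$ is $\pm2$, so $\|Hs\|_1=8$. With $y_a=\sigma_a\sigma_a'$, the edge term therefore has maximum $6-2y_ay_b$ over $\omega_{ab}$. Writing $\xi_a=(1+y_a)/2$, we get
\[
\max_\omega q=8\Big(\sum_a\xi_a-\sum_{ab\in E}\xi_a\xi_b\Big)-4n_0+8|E| .
\]
The bracket has maximum $\ind(G)$ over $\xi\in\{0,1\}^{n_0}$, since removing an end of an edge from the support of $\xi$ never decreases it when both ends are present. Thus
\begin{equation}\label{eq:qmax}
q_{\max}:=\max_{\{\pm1\}^d}q=8\ind(G)-4n_0+8|E| .
\end{equation}
Also $q_{\max}\ge0$, because $q$ has mean zero on $\{\pm1\}^d$.

Fix an optimal $y$. Draw the $\sigma_a$ independently and uniformly, set $\sigma'_a=y_a\sigma_a$, and choose each entry of $\omega$ optimally, breaking ties by independent fair coins. The law $\pi^*$ of $z$ is supported on maximizers of $q$ and is invariant under $z\mapsto-z$. Each component depends on at most two of the $\sigma_a$, at adjacent vertices, and on its own coin. As degrees are bounded, each row of the covariance matrix of $\pi^*$ has $O(1)$ nonzero entries.

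\paragraph{Step 2: representing $q$ by kernels.}
Take $\beta=1/d$, so that $k(z,x)=e^{-1}\exp(z\cdot x/d)$ on $\{\pm1\}^d$. View $q$ as a multigraph of bounded degree on the $d$ components, with edge weights $\pm1$. Greedy edge colouring writes $q=q_1+\dots+q_\chi$, where $\chi$ is a constant and each $q_t$ corresponds to a matching. Put $q_0=0$.

In polynomial time one can construct a multiset $\Omega\subset\{\pm1\}^d$ whose uniform law $\pi_0$ has four-wise independent uniform components \cite{abi}. Obtain $\pi_t$ from $\pi_0$ by overwriting $x(j')$ with $Jx(j)$ for each term $Jz(j)z(j')$ of $q_t$.

For $z\in\{\pm1\}^d$ and $x\sim\pi_t$, the product $z\cdot x$ is a linear form in four-wise independent signs. Its squared coefficients sum to $d+2q_t(z)\le2d$. Its first and third moments vanish and its fourth moment is $O(d^2)$. Since $|z\cdot x|\le d$, Taylor's formula gives
\[
\mu_{\pi_t}(z)=e^{-1}\Big(1+\frac{d+2q_t(z)}{2d^2}\Big)+O(d^{-2}),\qquad 0\le t\le\chi .
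\]
So $f=\chi^{-1}\sum_{t=1}^\chi\mu_{\pi_t}-\mu_{\pi_0}$ equals $q/(e\chi d^2)+O(d^{-2})$, uniformly on $\{\pm1\}^d$. If $f(z)>0$ at some $z\in\R^d$, Lemma~\ref{lem:max} lets us move the components of $z$ to $\pm1$ one at a time without decreasing $f$. Therefore
\begin{equation}\label{eq:supf}
\sup_{\R^d}f\quad\text{and}\quad\int f\,d\pi^*\quad\text{both equal}\quad\frac{q_{\max}}{e\chi d^2}+O(d^{-2}).
\end{equation}

Let $z,z'$ be independent, each with law $\pi^*$ or $\pi_0$. Then $\E\,z\cdot z'=0$, and $\E(z\cdot z')^2=O(d)$ by the sparsity of the covariance matrices. Hence $\E k(z,z')=e^{-1}+O(1/d)$ in every case, and
\begin{equation}\label{eq:spread}
\|\mu_{\pi^*}-\mu_{\pi_0}\|^2=O(1/d).
\end{equation}

\paragraph{Step 3: the data.}
Let $\tau$ be a small constant with $1/\tau$ an integer, and let $n_1=n_2\ge d^2$ be any multiple of $\chi|\Omega|/\tau$. Give $Y$ the empirical law $\chi^{-1}\sum_{t=1}^\chi\pi_t$. Let a proportion $\tau$ of $X$ be wholly missing, and give the rest the empirical law $\pi_0$.

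The convex combinations of the $\Delta$ are exactly the functions $u=\tau(\mu_\pi-\mu_{\pi_0})-f$, with $\pi$ a finitely supported law on $\R^d$. For these,
\[
\|u\|^2=A-2\tau\int f\,d\pi+\tau^2\|\mu_\pi-\mu_{\pi_0}\|^2,\qquad
A=\|f\|^2+2\tau\int f\,d\pi_0 .
\]
The number $A$ can be computed within $d^{-2}$ in polynomial time. Bound $V$ from below by dropping the last term, and from above by taking $\pi=\pi^*$. By \eqref{eq:supf}, \eqref{eq:spread} and Lemma~\ref{lem:relax},
\[
\lo=A-\frac{2\tau q_{\max}}{e\chi d^2}+O(\tau^2/d)+O(d^{-2}),
\]
with constants independent of $\tau$. By \eqref{eq:qmax}, the two cases of Gap Independent Set give values of the second term that differ by $\Omega(\tau/d)$. Fix $\tau$ small enough. Then there is a constant $c'>0$ such that, for large $d$, knowing $\lo$ to within $c'/d$ decides the instance.

\paragraph{Step 4: choosing $N$.}
For (i), take $N\ge d^{2/\gamma}$ polynomial in $d$. For (ii), take $\log N$ of order $d^{1/(1+\gamma/2)}$. For (iii), take $\log N\sim\theta d$, with $\theta>0$ a small enough constant. In each case the assumed gap is $o(1/d)$, and the running time $(dN)^{O(1)}$ contradicts the corresponding fact above. For the last assertion, take $N$ polynomial in $d$ and $\eps=c'/(2d)$. \qed

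\subsection{Proof of Theorem \ref{thm:upperhard}}\label{app:upperhard}

Take an instance of Gap Independent Set. Put $K=\lceil1/c_0\rceil$, $n=n_1=n_2=(K+1)n_0$ and $\beta=1$, and use one component for each edge. The sample $X$ has $Kn_0$ wholly missing observations and one observation for each vertex. In the component of an edge, the observations of its two ends have the values $0$ and $n$. All other entries of $X$ are missing.

Let $y_i=(in,0,\dots,0)$. Then $\|Q\|^2\le1/n+e^{-n}$, so \eqref{eq:sandwich} gives $\MMD=\|P\|^2+o(1)$, uniformly over imputations.

The observations of a largest independent set and the wholly missing observations can all be imputed by one point. This gives
\[
n^2\|P\|^2\ge K^2n_0^2+2Kn_0\ind(G).
\]

Conversely, fix any imputation. Cut each axis by an independent Poisson process of rate one, as in the random partition representations of \cite{rr,balog}. Two points $x,x'$ share a cell with probability $k(x,x')$. If cell $c$ contains $a_c$ vertex observations and $b_c$ others, then $n^2\|P\|^2=\E\sum_c(a_c+b_c)^2$. Except with probability at most $|E|e^{-n}$, the ends of every edge are separated, and then $a_c\le\ind(G)$ for all $c$. Hence
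\[
n^2\|P\|^2\le K^2n_0^2+2Kn_0\ind(G)+n_0^2+o(1).
\]

The values of $\up$ in the two cases therefore lie in known ranges separated by at least
\[
\frac{2Kc_0-1}{(K+1)^2}-o(1)\ge\frac1{(K+1)^2}-o(1).
\]
The theorem follows with $c=(K+1)^{-2}/2$. \qed

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

(i) The transformed complete data form an imputation, so $W\le V\le\|\Delta\|^2$ for their $\Delta$. Under the null hypothesis $\E\|\Delta\|^2\le\nu$. Changing one observation of sample $i$ changes $\|\Delta\|$ by at most $\sqrt2/n_i$. McDiarmid's inequality gives $\Pr(\|\Delta\|>\sqrt\nu+t)\le e^{-t^2/\nu}$, and we take $t=\sqrt{\nu\log(1/\alpha)}$.

(ii) Draw all complete observations from the common completion. Draw each missingness pattern from its conditional law given the completed value, using the coupling with $\tilde p$ in $X$ and with $\tilde q$ in $Y$. This null model produces the same law for the incomplete data.

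(iii) Let $I=[-\pi/2,\pi/2]^d$. Consider the joint laws of a transformed incomplete observation and an imputation in $I$. They have a fixed first marginal, so they are tight, and they are constrained only to be supported on a closed set. They therefore form a convex, weakly compact set, and so do the completions on $I$. The map $p\mapsto\mu_p$ is continuous from the weak topology to the norm topology. It is injective, because the Laplacian kernel has a strictly positive Fourier transform. So the differences $\mu_p-\mu_q$ form a compact convex set $\mathcal D$, and $\delta=0$ only if there is a common completion on $I$.

In that case, replace every component equal to $\pm\pi/2$ by $0$ and apply $\tan$. Observed entries lie in the open interval and are restored by this map, so we get a common completion on $\R^d$. Incompatibility thus implies $\delta>0$.

Let $\delta f$ be the element of least norm in $\mathcal D$. Then $\|f\|=1$ and $\ip fu\ge\delta$ for all $u\in\mathcal D$. With $B_i$ and $B'_j$ the boxes of the two transformed samples, put
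\[
S=\frac1{n_1}\sum_i\min_{B_i}f-\frac1{n_2}\sum_j\max_{B'_j}f .
\]
Choosing the lexicographically first minimizer or maximizer defines completions, so $\E S\ge\delta$. Every $u\in\mathcal C$ has $\|u\|\ge\ip fu\ge S$, so $\sqrt V\ge S$. The values of $f$ lie in an interval of length $\sqrt2$. By Hoeffding's inequality, $S\ge\delta-\sqrt{\nu\log(1/\eta)}$ with probability at least $1-\eta$. On this event
\[
\sqrt V>\sqrt\eps+\sqrt\nu\big(1+\sqrt{\log(1/\alpha)}\big),
\]
and $W\ge V-\eps$ exceeds the threshold in \eqref{eq:test}. \qed

\begin{thebibliography}{99}\small

\bibitem{as} A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.

\bibitem{abi} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.

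\bibitem{akk} S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.} 58, 1999.

\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.

\bibitem{bach} F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. \emph{ICML}, 2012.

\bibitem{balog} M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. Roy and Y. W. Teh. The Mondrian kernel. \emph{UAI}, 2016.

\bibitem{eummd} D. Bodenham and Y. Kawahara. euMMD: efficiently computing the MMD two-sample test statistic for univariate data. \emph{Stat. Comput.} 33, 2023.

\bibitem{cm} B. Chazelle and J. Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms} 21, 1996.

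\bibitem{dinur07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.

\bibitem{dinur16} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem{ferson} S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpr\'e and M. Aviles. Computing variance for interval data is NP-hard. \emph{ACM SIGACT News} 33(2), 2002.

\bibitem{fw} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.

\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.

\bibitem{inouzhe} H. Inouzhe. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039, 2026.

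\bibitem{jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.

\bibitem{lee} J. Lee, J. Li, C. Musco, J. Phillips and W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673, 2019.

\bibitem{manski} C. Manski. \emph{Partial Identification of Probability Distributions}. Springer, 2003.

\bibitem{mr} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.

\bibitem{nafshi} R. Nafshi and M. Makar. Partial identification of kernel based two sample tests with mismeasured data. arXiv:2308.03570, 2023.

\bibitem{py} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.} 43, 1991.

\bibitem{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem{schrab} A. Schrab and I. Kim. Robust kernel hypothesis testing under data corruption. \emph{AISTATS}, 2025.

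\bibitem{zab} Y. Zeng, N. Adams and D. Bodenham. MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531, 2024.

\bibitem{zabw} Y. Zeng, N. Adams and D. Bodenham. On two-sample testing for data with arbitrarily missing values. arXiv preprint, 2024.

\bibitem{zabs} Y. Zeng, N. Adams and D. Bodenham. Exact bounds of Spearman's footrule in the presence of missing data with applications to independence testing. arXiv:2501.11696, 2025.

\end{thebibliography}
\end{document}
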